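# Online Estimation of Generalized Additive Models in Growing Dimension: Oracle Efficiency at Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online smooth backfitting fits a generalized additive model with a fixed number of covariates, and its guaranteed efficiency relative to the batch fit is below one. We construct a one-pass estimate whose efficiency tends to one while the number of covariates $d$ grows polynomially with the sample size $N$. We assume weakly dependent covariates, a smooth link, responses with all moments, an additive predictor with bounded second moment, and uniformly bounded components and second derivatives. Sparsity is not assumed. Suppose that the total squared curvature of the components is $O(A^2)$, where $1\le A\le\sqrt d$, and that the bounds on the components are known. If $dA^{1/2}\le N^{4/5-\delta}$, the estimate is equivalent to the local linear oracle, simultaneously over components, locations, bandwidths of order $N^{-1/5}$ and later times. It uses $O(d)$ amortized operations per observation and stores $o(N)$ real numbers. If $dA^{1/2}\ge N^{4/5+\delta}$, then in the Gaussian and logistic models no estimate attains the oracle rate uniformly over the class, even with all data stored.

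**Key words and phrases:** Generalized additive models; Streaming data; Growing dimension; Bias reduction; Efficiency.

## 1. Introduction

A generalized additive model (GAM) expresses a transformed conditional mean as a sum of univariate functions. For fixed dimension, local linear smooth backfitting estimates each function as accurately as if the others were known (Mammen et al., 1999; Yu et al., 2008). Horowitz and Mammen (2004) obtained this oracle property from a series fit followed by one local Newton step. These are batch methods, which need the whole sample.

Yang et al. (2024) adapted smooth backfitting to data streams. They store second order expansions of the estimating equations at $L$ candidate bandwidths, following Yang and Yao (2023). For fixed $d$ they prove asymptotic normality. They also show that the efficiency relative to the batch estimate is asymptotically at least
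$$(1+c_1/L+c_2/L^2)^{-1},\qquad c_1\approx0.183,\quad c_2\approx0.003. \tag{1}$$

Other one-pass methods address parts of the problem. For one covariate, Xue and Yao (2022) and Quan and Lin (2024) obtain optimal rates, and Yi et al. (2026) match an offline penalized likelihood fit. Chen and Klusowski (2024) allow $d$ to grow and attain the minimax prediction rate under the identity link. That rate concerns the sum of the components and does not give the efficiency of any one of them. For linear least squares, Agrawalla et al. (2025) obtain online inference in nearly linear dimension. Among batch methods, Gregory et al. (2016) prove the oracle property in growing dimension, under the identity link and with fewer than $N^{1/2}$ active components.

We replace (1) by $1+O(N^{-\delta/10})$ and allow $d$ to grow subject to $dA^{1/2}\le N^{4/5-\delta}$. This permits $N^{4/5-\delta}$ active covariates when the total curvature is bounded. The update cost is of the same order as the cost of reading an observation. A complementary lower bound for Gaussian and logistic responses shows that storing the data would not improve the exponent $4/5$. Our smoothness conditions on the link and our moment conditions are stronger than those of Yang et al. (2024). They hold for the Gaussian, logistic and Poisson models.

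The main difficulty comes from the link. Heuristically, a pilot fit with $dm$ coefficients has variance of order $dm/N$, and a nonlinear link turns this variance into bias. Over much of our range this bias exceeds the target accuracy $N^{-2/5}$. Estimating it directly would involve large Hessians and higher derivative tensors. Instead we run several gradient recursions with different mini-batch sizes and combine their local scoring statistics so that the bias cancels.

The idea of cancellation is not new. Combining plug-in estimates across sample sizes is a form of the jackknife (Jiao and Han, 2020; Koltchinskii, 2022), and Dieuleveut et al. (2020) extrapolate stochastic gradient iterates in the step size. We also use the two-stage structure of Horowitz and Mammen (2004) and binning as in Fan and Marron (1994). The new technical step is an expansion of the nonlinear recursion to arbitrary order with constants free of $d$, together with a fluctuation bound for its functionals.

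Section 2 defines the estimate and Section 3 gives its cost. Section 4 states the theoretical results, and Section 5 discusses their limits. Proofs are in the Supplement.

## 2. Methodology

### 2.1 The model and the oracle benchmark

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X\in[0,1]^d$ has marginal densities $p_j$. With a known inverse link $\mu$ and variance function $V$, assume that
$$E(Y\mid X)=\mu(\eta(X)),\quad \operatorname{var}(Y\mid X)=V(\mu(\eta(X))),\quad \eta(x)=\beta_0+\sum_{j=1}^d\beta_j(x_j),$$
and that $\int_0^1\beta_j=0$. Observations are processed one at a time, so they may arrive in blocks of any size. The current total is $N$. Define
$$q_1(u,y)=\frac{\{y-\mu(u)\}\mu'(u)}{V(\mu(u))},\qquad q_{k+1}=\partial_uq_k,$$
$$\omega_j(a)=p_j(a)\,E\Big\{\frac{\mu'(\eta(X))^2}{V(\mu(\eta(X)))}\,\Big|\,X_j=a\Big\}.$$

Fix a location $x\in[0,1]$, a bandwidth $h$ and a kernel $\mathcal K$. Put
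$$z(a)=\big(1,(a-x)/h\big)^\top,\qquad \kappa(a)=h^{-1}\mathcal K\big((a-x)/h\big)z(a),$$
$$M_j=\int_0^1\kappa z^\top\omega_j,\qquad \varrho_j(a)=\beta_j(a)-\beta_j(x)-\beta_j'(x)(a-x).$$
Our benchmark is
$$\beta^{or}_{Nj}(x;h)=\beta_j(x)+e_1^\top M_j^{-1}\Big\{\int_0^1\kappa\varrho_j\omega_j+\frac1N\sum_{i=1}^N\kappa(X_{ij})q_1(\eta(X_i),Y_i)\Big\}.\tag{2}$$
This is the usual linear representation of the local linear quasi-likelihood estimate that uses all $N$ observations and knows every other component (Fan et al., 1995).

### 2.2 Online pilot fits

The procedure takes as input a number $\delta\in(0,1/10]$ and the bounds $A$ and $B$ of Section 4. Set $\epsilon=\delta/4$ and $r=\lceil2/\delta\rceil$. Epoch $s\ge1$ consists of the observations $2^s\le i<2^{s+1}$, and has parameters
$$m=\lceil A^{1/2}2^{s(1/5+\epsilon)}\rceil,\quad \gamma=1/s,\quad T=4s^3,\quad n=\lfloor2^s/(1+Tr^2)\rfloor.$$
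An epoch with $n<dm$ produces no pilot fit.

Split $[0,1]$ into $m$ equal cells. Let $\mathcal S$ be the space of functions that are linear on each cell, and let $\Pi$ be the $L^2[0,1]$ projection onto $\mathcal S$. Define $\psi_a\in\mathcal S$ by $\int\psi_au=u(a)$ for $u\in\mathcal S$. Let $\hat p_j$ be the average of $\psi_{X_{ij}}$ over the first $n$ observations of the epoch.

Give $\Theta=\mathbb R\times\mathcal S^d$ the Hilbert norm $|\theta|^2=\theta_0^2+\sum_j\int\theta_j^2$. Define
$$\phi(x)=(1,\psi_{x_1}-\hat p_1,\dots,\psi_{x_d}-\hat p_d),\qquad \Lambda\theta=\Big(0,\int\theta_1,\dots,\int\theta_d\Big),$$
$$f_\theta(x)=\langle\theta,\phi(x)\rangle=\theta_0+\sum_j\Big\{\theta_j(x_j)-\int\theta_j\hat p_j\Big\}.$$
The last $d$ entries of $\Lambda\theta$ are read as constant functions.

For $l=1,\dots,r$, run $l$ uses $T$ fresh mini-batches of size $l\,n$ from the epoch. Writing $\mathbb E_t$ for the average over mini-batch $t$, it starts at $\theta^0=0$ and iterates
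$$\theta^{t+1}=\mathcal P\big[\theta^t+\gamma\{\mathbb E_t\,q_1(f_{\theta^t}(X),Y)\phi(X)-\Lambda\theta^t\}\big],\qquad 0\le t<T.\tag{3}$$
Here $\mathcal P=\mathcal P_2\mathcal P_1$. The map $\mathcal P_1$ rescales each $\theta_j$ on each cell, if necessary, so that its root mean square there is at most $3B$. The map $\mathcal P_2$ projects onto $\{|\theta|\le3B\}$. Denote the final iterate of run $l$ by $\hat\theta^{(l)}$, and put $f_l=f_{\hat\theta^{(l)}}$.

### 2.3 Extrapolated local scoring

Let $\lambda_l=\prod_{k\le r,\,k\ne l}l/(l-k)$. Lagrange interpolation at the points $1/l$ gives
$$\sum_l\lambda_l=1,\qquad \sum_l\lambda_ll^{-k}=0\quad(1\le k<r).\tag{4}$$
For an observation $i$ in epoch $s+1$, use the pilots of epoch $s$ to form
$$W_i=-\sum_l\lambda_lq_2(f_l(X_i),Y_i),$$
$$Z_{ij}=\sum_l\lambda_l\big\{q_1(f_l(X_i),Y_i)-q_2(f_l(X_i),Y_i)\hat\theta^{(l)}_j(X_{ij})\big\}.$$
Let $\bar X_{ij}$ be the midpoint of the cell of epoch $s$ that contains $X_{ij}$.

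Let $\mathcal I_N$ be the set of $i\le N$ whose pilots come from an epoch with $2^s\ge N^{1-\epsilon}$. The proposed estimate is
$$\tilde\beta_{Nj}(x;h)=e_1^\top\Big\{\sum_{i\in\mathcal I_N}\kappa(\bar X_{ij})z(X_{ij})^\top W_i\Big\}^{-1}\sum_{i\in\mathcal I_N}\kappa(\bar X_{ij})Z_{ij}.\tag{5}$$
We truncate it to $[-2B,2B]$, and set it to zero if the matrix is singular.

## 3. Computational Details

Formula (5) depends on the data only through the sums of $W_i$, $W_iX_{ij}$ and $Z_{ij}$ for each epoch, covariate and cell. None of these sums involves $h$, so the bandwidth can be chosen when an estimate is requested. Each new observation is handled as follows.

1. Compute $W_i$ and $Z_{ij}$ from the previous epoch's pilots, and update three sums for each $j$.
2. Add its contribution to the $\hat p_j$ or to the current mini-batch gradient. If the mini-batch is complete, apply (3).
3. Discard the observation.

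**Proposition 1.** *For fixed $\delta$, the procedure uses $O(d)$ amortized operations per observation and stores $O(dA^{1/2}N^{1/5+\delta/4})$ real numbers.*

*Proof.* Once the constant $\sum_j\int\theta_j\hat p_j$ is stored, evaluating $f_\theta(X_i)$ costs $O(d)$. Accumulating the gradient changes two coefficients per covariate and the scalar sum of the scores. A step of (3) costs $O(dm)=O(n)$ and occurs at most once per $n$ observations. Each epoch stores $O(dm)$ numbers, and these sizes grow geometrically in $s$. □

## 4. Theoretical Analysis

An *additive function* is a function $u=u_0+\sum_ju_j(x_j)$ with bounded measurable components. Write $\operatorname{osc}u_j=\sup u_j-\inf u_j$. For additive $f$, let $E_f$ and $\operatorname{var}_f$ refer to the law proportional to $e^{f}dP_X$. The constants below, including $B\ge1$, do not depend on $d$ or $N$. The number $A$ may.

**(A1)** The conditional density of each $X_j$ given the other covariates lies in $[1/B,B]$. For additive $u$, every $R$, and additive $f$ with $\max_j\operatorname{osc}f_j\le R$,
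$$\operatorname{var}u(X)\ge B^{-1}\sum_j\operatorname{var}u_j(X_j),\qquad \operatorname{var}_fu(X)\le C_R\sum_j\operatorname{var}u_j(X_j).$$

**(A2)** The fixed functions $\mu$ and $V\circ\mu>0$ are infinitely differentiable on $\mathbb R$, and $q_2(u,\mu(u'))<0$ for all $u,u'$. For every $k\ge1$,
$$|q_k(u,y)|\le C_k(1+|y|)e^{C_k|u|},\qquad E(|Y|^k\mid X)\le C_ke^{C_k|\eta(X)|}.$$

**(A3)** Each $\beta_j$ is twice continuously differentiable, with $\|\beta_j\|_\infty\le B$ and $\|\beta_j''\|_\infty\le B$. For some $A\in[1,\sqrt d]$,
$$\{E\eta(X)\}^2+\sum_j\int\beta_j^2\le B^2,\qquad \sum_j\int(\beta_j'')^2\le B^2A^2.$$

**(A4)** The kernel is a fixed symmetric density, Lipschitz on $\mathbb R$ and supported in $[-1,1]$. Bandwidths belong to $\mathcal H_N=[N^{-1/5}/B,\,BN^{-1/5}]$.

**(A5)** $dA^{1/2}\le N^{4/5-\delta}$.

For fixed $d$, (A1) says only that the joint density is bounded above and away from zero. In growing dimension it covers independent covariates and Markov chains whose initial and transition densities have such bounds. It is preserved when the joint density is multiplied by a factor bounded above and away from zero; see Section S.1.

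Assumption (A3) allows every component to have size $d^{-1/2}$, so $\sup|\eta|$ may diverge. Its last inequality is automatic when $A=\sqrt d$. Under (A5), the memory in Proposition 1 is $O(N^{1-3\delta/4})$, whereas the data consist of $N(d+1)$ numbers.

The main result compares (5) with the oracle along the whole stream.

**Theorem 1.** *Assume (A1)–(A4). For each $D>0$ there is $N^*$, depending only on $D$, $\delta$ and the fixed quantities in the assumptions, with the following property. If $N_0\ge N^*$ and (A5) holds at $N_0$, then with probability at least $1-N_0^{-D}$,*
$$\max_{j\le d}\ \sup_{x\in[0,1],\,h\in\mathcal H_N}\big|\tilde\beta_{Nj}(x;h)-\beta^{or}_{Nj}(x;h)\big|\le N^{-2/5-\delta/10}\quad\text{for all }N\ge N_0.$$

The comparison therefore remains valid when the component, the bandwidth in $\mathcal H_N$ and the time $N\ge N_0$ are selected from the data. The limiting distribution follows. Put $\nu_2=\int a^2\mathcal K(a)\,da$.

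**Theorem 2.** *Consider a sequence of models satisfying (A1)–(A5), with $N\to\infty$. Let $J$ be a fixed finite set of indices. For $j\in J$, fix $x_j\in(0,1)$ and take deterministic $h_j\in\mathcal H_N$. Suppose that $\beta_j''$ and $\omega_j$ are equicontinuous at $x_j$ along the sequence. Then the variables*
$$\Big\{\frac{Nh_j\omega_j(x_j)}{\int\mathcal K^2}\Big\}^{1/2}\Big\{\tilde\beta_{Nj}(x_j;h_j)-\beta_j(x_j)-\tfrac12\nu_2h_j^2\beta_j''(x_j)\Big\},\qquad j\in J,$$
*converge jointly in distribution to independent standard normal variables.*

To measure efficiency, let $\mathrm{IMSE}(\hat\beta_j)=E\int(\hat\beta_j-\beta_j)^2p_j$.

**Theorem 3.** *Under (A1)–(A5), uniformly in $j\le d$ and deterministic $h\in\mathcal H_N$,*
$$\operatorname{eff}(\tilde\beta_{Nj}):=\frac{\mathrm{IMSE}(\beta^{or}_{Nj})}{\mathrm{IMSE}(\tilde\beta_{Nj})}=1+O(N^{-\delta/10}).$$

For a fixed model with continuous $\omega_j$, the numerator is asymptotic to
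$$\frac{\nu_2^2h^4}{4}\int(\beta_j'')^2p_j+\frac{\int\mathcal K^2}{Nh}\int\frac{p_j}{\omega_j}.$$
This is the batch smooth backfitting risk against which (1) is measured. Smooth backfitting centers $\beta_j$ by subtracting $\bar\beta_j=\int\beta_j\omega_j/\int\omega_j$. To use that convention, subtract $\sum_{\mathcal I_N}Z_{ij}/\sum_{\mathcal I_N}W_i$, truncated to $[-B,B]$, from (5). Section S.3 shows that the additional error is negligible.

The last result shows that (A5) is not a consequence of the streaming restriction.

**Theorem 4.** *Let $Y$ given $X$ be $N(\eta(X),1)$, or Bernoulli with logit $\eta(X)$, and let $\delta\in(0,1/10]$. There are constants in (A1)–(A3) for which the following holds. If $d=d_N$ and $A=A_N\in[1,\sqrt d]$ satisfy $dA^{1/2}\ge N^{4/5+\delta}$, then*
$$\liminf_{N\to\infty}\ \inf_{\hat\beta_1}\ \sup P\big(\|\hat\beta_1-\beta_1\|_{L^2[0,1]}\ge N^{-2/5+\delta/12}\big)\ge\tfrac12.$$
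*The infimum is over all estimates based on $N$ observations. The supremum is over models satisfying (A1)–(A3) whose unknown design density lies in $[1/3,3]$.*

The critical dimension thus ranges from $N^{4/5}$ at $A=1$ to $N^{16/25}$ at $A=\sqrt d$. Throughout this range, one pass at linear cost reaches the critical exponent.

## 5. Concluding Remarks

The results are asymptotic, and we report no numerical experiments. The weights $\lambda_l$ grow quickly as $\delta$ decreases, so $N^*$ may be very large. We do not treat the boundary $dA^{1/2}=N^{4/5+o(1)}$, and we do not claim that the memory bound is minimal. Theorem 4 uses an unknown dependent design. Further knowledge of the design may permit more covariates.

## Supplement

### S.1 Notation and auxiliary lemmas

We first verify the examples given for (A1). For a Markov chain with initial and transition densities bounded above and away from zero, the full conditional densities have bounds of the same kind. Conditioning on the even coordinates, and then on the odd ones, gives the lower variance bound.

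A tilted law is again Markov, with full conditional densities between positive constants that depend on $R$. The joint density of two neighbours therefore dominates $c$ times the product of their marginals, so their maximal correlation is at most $1-c$. Correlations at distance $k$ are then at most $(1-c)^k$, which gives the upper bound. Finally, a change of density by a factor bounded above and away from zero changes all these variances by bounded factors.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$, uniformly over models and indices. Write $U\prec b$, or $U=O_\prec(b)$, if $|U|\le N^\alpha b$ w.o.p. for every $\alpha>0$. Such bounds absorb logarithms and survive maxima over polynomially many indices. If $b\ge N^{-C}$ is deterministic and $EU^2\le N^C$, they also survive conditional expectation.

In Sections S.1–S.3, $N$ is large and satisfies (A5), and $N^{1-\epsilon}\le2^s\le N$. Put $\rho=(dm/n)^{1/2}$. Since $A^2\le d$, (A5) gives $A^{1/2}\le N^{4/25}$. Substituting the parameters of Section 2.2 yields
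$$\rho\le N^{-\epsilon},\quad \rho^r\le N^{-1/2},\quad m^2\le n,\quad Am^{-2}\le N^{-2/5-\epsilon},\quad (mh)^{-1}\le BN^{-\epsilon/2}.\tag{6}$$
Also, $(1-c\gamma)^{T/4}\le e^{-cs^2}$ is smaller than every power of $N^{-1}$.

For additive $u$, put $\|u\|_P^2=Eu(X)^2$ and $[u]=\|u\|_P+\max_j\operatorname{osc}u_j$. By (A1) and (A3), $[\eta]\le C$. We say that $U=U(X,Y)$ has *size* $\sigma$ if
$$E\{|U|^ku(X)^2\}\le C_k\sigma^k\|u\|_P^2\quad\text{for all }k\ge1\text{ and all additive }u.$$
By the Minkowski and Cauchy–Schwarz inequalities, sizes add under sums and multiply under products. Taking $u=u_j$ shows that $E(|U|^k\mid X_j)\le C_k\sigma^k$. We abbreviate $q_k(f(X),Y)$ to $q_k(f)$.

**Lemma 1.** *Let $f,f'$ be additive with $[f],[f']\le R$. With constants depending on $R$:*

*(a) An additive $v$ has size $[v]$. The variable $q_k(f)$ has size $1$, and $q_k(f)-q_k(f')$ has size $[f-f']$.*

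*(b) If $U$ has size $\sigma$ and $v$ does not depend on $x_j$, then $|E(Uv\mid X_j)|\le C\sigma\|v\|_P$.*

*(c) The weight $w_f=-E\{q_2(f)\mid X\}$ satisfies $c\|u\|_P^2\le E(w_fu^2)\le C\|u\|_P^2$ for additive $u$. In particular, $c\le E(w_f\mid X_j)\le C$.*

*Proof.* For $0\le b\le1$, (A1) gives
$$|\partial_bE_{bf}u|=|\operatorname{cov}_{bf}(u,f)|\le C\|u\|_P.$$
Hence $|E_{bf}u|\le C\|u\|_P$, and $\log Ee^f=\int_0^1E_{bf}f\,db\le C$. Therefore
$$E(e^fu^2)=Ee^f\,\{\operatorname{var}_fu+(E_fu)^2\}\le C\|u\|_P^2.$$
Applying this to multiples of $\pm f$ shows that $e^{C|f|}$ has size $1$. The choice $f=v/[v]$ gives the first claim of (a). The other claims follow from (A2) and integration of $q_{k+1}$ along the segment from $f'$ to $f$.

By (A1), the conditional law of the other covariates given $X_j$ is at most $B^2$ times their marginal law. The conditional Cauchy–Schwarz inequality then gives (b).

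For (c), $q_2$ is affine in $y$, so $w_f=-q_2(f,\mu(\eta))>0$. By (a), there is a constant $L_0$ with $E\{u^2\mathbf 1(|f|+|\eta|>L_0)\}\le\|u\|_P^2/2$. On the complementary event, $w_f\ge c$ by continuity. The upper bound follows from (a). □

On $\Theta$ we use
$$\|\theta\|=|\theta|+\max_j\|\theta_j\|_\infty,\qquad |\theta|_c=\max_{j,\ \text{cells }I}\Big(m\int_I\theta_j^2\Big)^{1/2}.$$
Piecewise linearity gives $|\theta|_c\le\max_j\|\theta_j\|_\infty\le2|\theta|_c$ and $\|\Pi u\|_\infty\le2\|u\|_\infty$. It also gives $\int\psi_a^2\le4m$ and $\|\psi_a\|_\infty\le4m$. Thus $|\phi(x)|\le C\sqrt{dm}$ and $\|\phi(x)\|\le C(\sqrt{dm}+m)$.

Bernstein's inequality at the cell endpoints gives $\max_j\|\hat p_j-\Pi p_j\|_\infty\prec(m/n)^{1/2}$. Hence, w.o.p.,
$$\sum_j\|\hat p_j-\Pi p_j\|_\infty^2\le1.\tag{7}$$
Until the end of Section S.2 we condition on the $\hat p_j$ and assume (7). Define
$$\Psi(\theta)=E\{q_1(f_\theta)\phi\}-\Lambda\theta,\qquad \xi_t(\theta)=(\mathbb E_t-E)\{q_1(f_\theta)\phi\},\qquad H(\theta)=-D\Psi(\theta).$$
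In expressions of this kind, $E$ integrates a fresh copy of $(X,Y)$ with $\theta$ held fixed. Let $\mathcal B=\{\|\theta\|\le10B\}$. All iterates of (3) lie in $\mathcal B$.

**Lemma 2.** *(a) For $u\in\Theta$,*
$$\|f_u\|_P\le C|u|,\qquad [f_u]\le C\|u\|,\qquad \|f_u\|_P^2+\sum_j\Big(\int u_j\Big)^2\ge c|u|^2.$$

*(b) If $U$ has size $\sigma$, then*
$$\|EU\phi\|\le C\sigma,\qquad \|(\mathbb E_t-E)U\phi\|\prec\sigma\rho,\qquad \|(\mathbb E_t-E)U\phi\otimes\phi\|_{op}\prec\sigma\rho,$$
*where the operator norm refers to $|\cdot|$.*

*(c) For $\theta\in\mathcal B$ and $H=H(\theta)$,*
$$|(I-\gamma H)u|\le(1-c\gamma)|u|,\qquad |(I-\gamma H)u|_c\le(1-c\gamma)|u|_c+C\gamma|u|.$$

*Proof.* (a) We have $Ef_u=u_0+\sum_j\int u_j(\Pi p_j-\hat p_j)$. By (7), this differs from $u_0$ by at most $(\sum_j\int u_j^2)^{1/2}$. By (A1), $\operatorname{var}f_u$ is comparable to $\sum_j\{\int u_j^2-(\int u_j)^2\}$. The three claims follow.

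(b) By duality and (a), $|EU\phi|\le C\sigma$. The $j$th component of $EU\phi$ is $\Pi\{p_jE(U\mid X_j=\cdot)\}-\hat p_jEU$, which is uniformly $O(\sigma)$.

The Marcinkiewicz–Zygmund inequality in Hilbert space bounds every $L^k$ norm of $|(\mathbb E_t-E)U\phi|$ by $C_k\sigma\rho$. For the supremum part, it suffices to consider the $2dm$ one-sided cell endpoints. At each of them a summand has $k$th absolute moment at most $C_k\sigma^km^{k-1}$. Rosenthal's inequality gives $O_\prec(\sigma\sqrt{m/n})$.

For the operator, truncate $U$ at $N^\alpha\sigma$. W.o.p. this changes no summand, and it changes the mean by $O(\sigma N^{-D})$ for every $D$. The truncated summands have norm at most $CN^\alpha\sigma dm$. Their second moment operator has norm at most $C\sigma^2dm$, because $E(U^2f_u^2)\le C\sigma^2|u|^2$. The claim follows from the matrix Bernstein inequality (Tropp, 2012). It states that independent centered symmetric $k\times k$ matrices with $\|S_i\|\le b$ and $\|\sum ES_i^2\|\le v$ satisfy
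$$P\Big(\Big\|\sum S_i\Big\|>y\Big)\le2k\exp\{-y^2/(2v+2by/3)\}.$$

(c) Write $w=w_{f_\theta}$. The operator $H$ is symmetric, and $\langle u,Hu\rangle=E(wf_u^2)+\sum_j(\int u_j)^2$. Its spectrum lies in $[c,C]$ by (a) and Lemma 1(c). This proves the first bound, since $\gamma\to0$.

The function $f_u-u_j$ does not depend on $x_j$. Lemma 1(b) therefore gives, in supremum norm,
$$(Hu)_j=\Pi\{p_jE(w\mid X_j=\cdot)\,u_j\}+O(|u|).$$
The first term acts separately on each cell, as a symmetric operator with spectrum in $[c,C]$. This proves the second bound. □

For a small constant $c_0>0$, the norm $\|u\|_\star=|u|+c_0|u|_c$ is equivalent to $\|u\|$. By Lemma 2(c), the map $F(\theta)=\theta+\gamma\Psi(\theta)$ contracts this norm on $\mathcal B$ by a factor $1-c\gamma$.

Put $F_t=F+\gamma\xi_t$. Suppose that $\theta,\theta'\in\mathcal B$ are independent of mini-batch $t$. Apply Lemma 2(b) conditionally to $q_1(f_\theta)-q_1(f_{\theta'})$, to its first order Taylor remainder, and to $q_2(f_{\theta'})$. This gives
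$$\|F_t(\theta)-F_t(\theta')\|_\star\le(1-c\gamma)\|\theta-\theta'\|_\star,\qquad \|DF_t(\theta')\|_{op}\le1\quad\text{w.o.p.},\tag{8}$$
$$\|F_t(\theta)-F_t(\theta')-DF_t(\theta')(\theta-\theta')\|\prec\|\theta-\theta'\|^2.\tag{9}$$

**Lemma 3.** *There is a zero $\theta^\circ$ of $\Psi$, common to all $r$ runs, such that*
$$[f_{\theta^\circ}-\eta]+\max_j\|\theta_j^\circ-\beta_j\|_\infty\le CAm^{-2}.$$
*In each run, $\|\theta^t-\theta^\circ\|\prec\rho$ for $t\ge T/2$, and w.o.p. $\mathcal P$ acts as the identity at these steps. The same holds if one summand in one mini-batch is replaced by zero.*

*Proof.* Let $\theta^*_j=\Pi\beta_j$, and choose $\theta_0^*$ so that $Ef_{\theta^*}=E\eta$. By (A3) and (7), $|\theta^*|\le2B$, $|\theta^*|_c\le B$ and $\Lambda\theta^*=0$.

The error $\beta_j-\Pi\beta_j$ is at most $Cm^{-2}$ times the norm of $\beta_j''$, both in $L^2$ and in $L^\infty$. Thus $[f_{\theta^*}-\eta]\le CAm^{-2}$ by (A1) and (A3). Since $E\{q_1(\eta)\mid X\}=0$, Lemmas 1(a) and 2(b) give $\|\Psi(\theta^*)\|\le CAm^{-2}$. Hence $F$ maps a $\|\cdot\|_\star$-ball of radius $C'Am^{-2}$ about $\theta^*$ into itself. Let $\theta^\circ$ be its fixed point. It satisfies both constraints in $\mathcal P$ with margin at least $B/2$.

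Put $e^t=\theta^t-\theta^\circ$. Both $\mathcal P_1$ and $\mathcal P_2$ are Hilbert projections onto convex sets containing $\theta^\circ$, so
$$|e^{t+1}|\le(1-c\gamma)|e^t|+O_\prec(\gamma\rho).$$
For $t\ge T/4$ it follows that $|e^t|\prec\rho$ and that $\mathcal P_2$ is inactive w.o.p. The map $\mathcal P_1$ is a projection on each cell separately. For these $t$, therefore,
$$|e^{t+1}|_c\le(1-c\gamma)|e^t|_c+C\gamma|e^t|+O_\prec(\gamma\rho).$$
Thus $\|e^t\|\prec\rho$ for $t\ge T/2$, and then $\mathcal P_1$ is also inactive w.o.p.

Deleting a summand changes one gradient by $O_\prec\{(\sqrt{dm}+m)/n\}=O_\prec(n^{-1/2})$. This is absorbed in the noise term. □

### S.2 Bias and fluctuation of the pilot functionals

Call a smooth function $G:\Theta\to\mathbb R$ *admissible* if, for $\theta\in\mathcal B$ and all $k\ge0$,
$$|D^kG(\theta)[u_1,\dots,u_k]|\le C_k\prod_{i\le k}\|u_i\|,\qquad |\nabla G(\theta)|\le C(1+N^{1/10}\|\theta-\theta^\circ\|).$$

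**Lemma 4.** *For admissible $G$, $\ \sum_l\lambda_lEG(\hat\theta^{(l)})-G(\theta^\circ)\prec N^{-1/2}$.*

*Proof.* Fix a run. Introduce a real parameter $\zeta$ and the auxiliary recursion
$$\vartheta^{T/2}(\zeta)=\theta^\circ,\qquad \vartheta^{t+1}(\zeta)=F(\vartheta^t(\zeta))+\zeta\gamma\,\xi_t(\vartheta^t(\zeta)).$$
Then $\vartheta^t(0)=\theta^\circ$. Let $u_{t,k}$ and $U_{t,k}$ be the coefficients of $\zeta^k$ in the Taylor expansions at zero of $\vartheta^t(\zeta)$ and $q_1(f_{\vartheta^t(\zeta)})$.

For $k\ge1$, write $U_{t,k}=q_2(f_{\theta^\circ})f_{u_{t,k}}+U'_{t,k}$. Here $U'_{t,k}$ is a fixed linear combination of the products
$$q_{b+1}(f_{\theta^\circ})f_{u_{t,k_1}}\cdots f_{u_{t,k_b}},\qquad b\ge2,\quad k_i\ge1,\quad \textstyle\sum_ik_i=k.$$
Comparing coefficients gives $u_{T/2,k}=0$ and
$$u_{t+1,k}=\{I-\gamma H(\theta^\circ)\}u_{t,k}+\gamma\{EU'_{t,k}\phi+(\mathbb E_t-E)U_{t,k-1}\phi\}.\tag{10}$$
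The $u_{t,k}$ depend only on earlier mini-batches. If $\|u_{t,k'}\|\prec\rho^{k'}$ for $1\le k'<k$, then Lemmas 1 and 2(b) bound the last braces in (10) by $O_\prec(\rho^k)$. Contraction and induction on $k$ give
$$\max_t\|u_{t,k}\|\prec\rho^k,\qquad1\le k<r.\tag{11}$$
The same induction, using the deterministic bound on $\|\phi\|$, shows that each moment of $\|u_{t,k}\|$ is polynomially bounded in $N$.

Next we compare the run with $g^t=\theta^\circ+\sum_{k=1}^{r-1}u_{t,k}$, which lies in $\mathcal B$ w.o.p. For $k\le r$, put $V_k=q_1(f_{g^t})-\sum_{b<k}U_{t,b}$. Taylor's formula along the curve $\theta^\circ+\sum_{b=1}^{r-1}\zeta^bu_{t,b}$, together with (11), shows that $V_k$ has size $O_\prec(\rho^k)$. Summing (10) over $k$ and using $\Psi(\theta^\circ)=0$, we obtain
$$F_t(g^t)-g^{t+1}=\gamma\{EV_r\phi+(\mathbb E_t-E)V_{r-1}\phi\}.$$
The right side has norm $O_\prec(\gamma\rho^r)$. By Lemma 3 and (8),
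$$\|\theta^{t+1}-g^{t+1}\|_\star\le(1-c\gamma)\|\theta^t-g^t\|_\star+O_\prec(\gamma\rho^r).$$
Hence $\|\theta^T-g^T\|\prec\rho^r$. One more Taylor expansion gives
$$G(\theta^T)=G(\theta^\circ)+\sum_{k=1}^{r-1}G_k+O_\prec(\rho^r),\tag{12}$$
where $G_k$ is the coefficient of $\zeta^k$ in $G(\vartheta^T(\zeta))$. The polynomial moment bounds allow us to take expectations in (12).

By (10), $G_k$ is a homogeneous polynomial of degree $k$ in the coordinates of the tensors $D^b\xi_t(\theta^\circ)$, $0\le b<r$. Its coefficients are the same in all runs. Each coordinate is a centered mean of $l\,n$ independent variables whose law does not depend on $l$.

A joint cumulant of $b\ge2$ such means equals $(l\,n)^{1-b}$ times a number free of $l$, and first cumulants vanish. Thus $EG_k$ is a polynomial in $1/l$ of degree less than $r$, with no constant term. By (4), it cancels exactly in the weighted sum. The lemma follows from (6). □

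**Lemma 5.** *For admissible $G$, $\ G(\hat\theta^{(l)})-EG(\hat\theta^{(l)})\prec\sigma n^{-1/2}$, where $\sigma=N^{1/10-\epsilon}$.*

*Proof.* Let observation $i$ belong to mini-batch $t$. Denote by $\check\theta$ the run in which its summand is replaced by zero, and put $\Delta_i=G(\theta^T)-G(\check\theta^T)$. If $t<T/2$, then Lemma 3 and (8) give $\Delta_i\prec N^{-D}$ for every $D$.

If $t\ge T/2$, then w.o.p.
$$\theta^{t+1}-\check\theta^{t+1}=\frac{\gamma}{l\,n}\,q_1(f_{\theta^t}(X_i),Y_i)\phi(X_i).$$
By (6), this has $\|\cdot\|$-norm $O_\prec(n^{-1/2})$. By (8), so do all later differences between the two runs. Put $J_b=DF_b(\check\theta^b)$, which is symmetric, and
$$v=J_{t+1}\cdots J_{T-1}\nabla G(\check\theta^T).$$
Admissibility, Lemma 3 and (8) give $|\nabla G(\check\theta^T)|+|v|\prec\sigma$. Linearizing each step by (9), and then linearizing $G$, yields
$$\Delta_i=\frac{\gamma}{l\,n}\,q_1(f_{\theta^t}(X_i),Y_i)f_v(X_i)+O_\prec(\sigma/n).$$

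Neither $v$ nor $\theta^t$ depends on observation $i$. Given all other observations, the product $q_1f_v$ therefore has second moment at most $C|v|^2$. Moreover $|f_v|\le C|v|\sqrt{dm}$ and $|\Delta_i|\le C$. It follows that
$$E(\Delta_i^2\mid\text{all other observations})\prec\sigma^2/n^2,\qquad \Delta_i\prec\sigma n^{-1/2}.$$

Let $\mathcal F_i$ be the natural filtration of the run. The martingale differences of $G(\theta^T)$ are $D_i=E(\Delta_i\mid\mathcal F_i)-E(\Delta_i\mid\mathcal F_{i-1})$. They are bounded, and there are $l\,nT$ of them. Hence $\sum_iE(D_i^2\mid\mathcal F_{i-1})\prec\sigma^2/n$ and $\max_i|D_i|\prec\sigma n^{-1/2}$. The claim follows from Markov's inequality and Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11),
$$E\Big|\sum_iD_i\Big|^k\le C_k\Big[E\Big\{\sum_iE(D_i^2\mid\mathcal F_{i-1})\Big\}^{k/2}+E\max_i|D_i|^k\Big].\qquad\square$$

### S.3 Proof of Theorem 1

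Fix $j$, $x$ and $h$. Suppose that $U$ has size $\sigma$, and that $\chi$ is a function bounded by $C/h$ and supported on an interval of length $Ch$. Then $E|\chi(X_j)U|^k\le C_k\sigma^kh^{1-k}$. For a sum of at most $N^b$ independent copies, with $1/2\le b\le1$, Rosenthal's inequality gives
$$|E\chi(X_j)U|\le C\sigma,\qquad \sum_i\{\chi(X_{ij})U_i-E\chi(X_j)U\}\prec\sigma(N^b/h)^{1/2}.\tag{13}$$

Consider epoch $s+1$, and let $\bar\kappa(a)$ be the value of $\kappa$ at the midpoint of the cell containing $a$. By (A4) and (6), the bounds (13) apply to the coordinates of $\kappa$, $\bar\kappa$ and $N^{\epsilon/2}(\bar\kappa-\kappa)$.

Put $Q_{ij}=Z_{ij}-W_i\beta_j(X_{ij})$. Given epoch $s$, the mean of $\bar\kappa(X_{ij})Q_{ij}$ is $\sum_l\lambda_lG(\hat\theta^{(l)})$, where
$$G(\theta)=E\big[\bar\kappa(X_j)\{q_1(f_\theta)-q_2(f_\theta)(\theta_j-\beta_j)(X_j)\}\big].$$

We check that each coordinate of $G$ is admissible. Its $k$th derivative has the form $E\bar\kappa(X_j)U$ with $U$ of size $\prod_i\|u_i\|$, so (13) gives the first condition. For the second, note that
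$$DG(\theta)[u]=E\{\bar\kappa\,q_2(f_\theta)(f_u-u_j)\}-E\{\bar\kappa\,q_3(f_\theta)(\theta_j-\beta_j)f_u\}.$$
The first term is $O(|u|)$ by Lemma 1(b). The second is $O(h^{-1/2}\|\theta_j-\beta_j\|_\infty|u|)$ by the Cauchy–Schwarz inequality. Since $h^{-1/2}\|\theta^\circ_j-\beta_j\|_\infty\le C$, the second condition holds.

Lemma 3 and $E\{q_1(\eta)\mid X\}=0$ give $G(\theta^\circ)=O(Am^{-2})$. Lemmas 4 and 5 now imply
$$\frac{2^{s+1}}N\sum_l\lambda_lG(\hat\theta^{(l)})\prec N^{-2/5-\epsilon}+N^{-1/2}+\frac{2^sN^{1/10-\epsilon}}{N\sqrt n}\prec N^{-2/5-\epsilon}.\tag{14}$$

Given epoch $s$, both $Q_{ij}-q_1(\eta(X_i),Y_i)$ and $W_i+q_2(\eta(X_i),Y_i)$ have size $O_\prec(N^{-\epsilon})$. This follows from Lemmas 1 and 3 and $\sum_l\lambda_l=1$. There are $O(\log N)$ epochs, and $\mathcal I_N$ omits at most $4N^{1-\epsilon}$ observations.

Apply (13) three times: to $Q_{ij}-q_1(\eta)$, to the replacement of $\bar\kappa$ by $\kappa$, and to the omitted observations. Together with (14), this gives
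$$\frac1N\sum_{\mathcal I_N}\kappa(\bar X_{ij})Q_{ij}=\frac1N\sum_{i\le N}\kappa(X_{ij})q_1(\eta(X_i),Y_i)+O_\prec(N^{-2/5-\epsilon/2}).\tag{15}$$
We have $-p_jE\{q_2(\eta)\mid X_j=\cdot\}=\omega_j$, and $|\varrho_j|\le Ch^2$ on the supports of $\kappa$ and $\bar\kappa$. So (13) also gives
$$\tilde M_j:=\frac1N\sum_{\mathcal I_N}\kappa(\bar X_{ij})z(X_{ij})^\top W_i=M_j+O_\prec(N^{-\epsilon/2}),\tag{16}$$
$$\frac1N\sum_{\mathcal I_N}\kappa(\bar X_{ij})W_i\varrho_j(X_{ij})=\int_0^1\kappa\varrho_j\omega_j+O_\prec(h^2N^{-\epsilon/2}).\tag{17}$$
Both sides of (15)–(17) are Lipschitz in $(x,h)$, with constants that are polynomial in $N$ w.o.p. A polynomial grid makes the bounds uniform in $j$, $x$ and $h$.

By Lemma 1(c), $c\le\omega_j\le C$. At least half of the kernel window lies in $[0,1]$, so the eigenvalues of $M_j$ lie between positive constants for every $x$. Before truncation,
$$\tilde\beta_{Nj}(x;h)-\beta_j(x)=e_1^\top\tilde M_j^{-1}\frac1N\sum_{\mathcal I_N}\kappa(\bar X_{ij})\{Q_{ij}+W_i\varrho_j(X_{ij})\}.$$
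The braces in (2) are uniformly $O_\prec(N^{-2/5})$. Hence (15)–(17) give $\tilde\beta_{Nj}-\beta^{or}_{Nj}\prec N^{-2/5-\delta/8}$ uniformly, and the truncation is inactive w.o.p. Condition (A5) persists as $N$ increases. Summing the failure probabilities over $N\ge N_0$ proves the theorem. □

For the change of centering described after Theorem 3, take $G(\theta)=E\{q_1(f_\theta)-q_2(f_\theta)(\theta_j(X_j)-\bar\beta_j)\}$. This is admissible, and $G(\theta^\circ)=O(Am^{-2})$ by the definition of $\bar\beta_j$. Thus (14) and Rosenthal's inequality give $N^{-1}\sum_{\mathcal I_N}(Z_{ij}-\bar\beta_jW_i)\prec N^{-2/5-\epsilon}$. Since $N^{-1}\sum_{\mathcal I_N}W_i\ge c$ w.o.p., the centering error is $O_\prec(N^{-2/5-\epsilon})$.

### S.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Theorem 1, it suffices to consider (2). Equicontinuity and the symmetry of $\mathcal K$ give
$$M_j=\omega_j(x_j)\operatorname{diag}(1,\nu_2)+o(1),\qquad \int\kappa\varrho_j\omega_j=\tfrac12h_j^2\beta_j''(x_j)\omega_j(x_j)(\nu_2,0)^\top+o(h_j^2).$$
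Since $p_jE\{q_1(\eta)^2\mid X_j=\cdot\}=\omega_j$, the variance of (2) is asymptotic to $\int\mathcal K^2/\{Nh_j\omega_j(x_j)\}$.

Let $\kappa_j$ denote $\kappa(X_j)$ at $(x_j,h_j)$. By (A1), the density of each pair of covariates is at most $B^2$. For $j\ne k$, Hölder's inequality gives
$$E\{|\kappa_j||\kappa_k|q_1(\eta)^2\}\le C\{E(|\kappa_j||\kappa_k|)^{4/3}\}^{3/4}\le CN^{1/10}.$$
This is $o(N^{1/5})$, so the standardized covariances vanish. Finally $E|\kappa_jq_1(\eta)|^3\le Ch_j^{-2}$, so Lyapunov's theorem applies to every linear combination. □

*Proof of Theorem 3.* The estimate is bounded, and (2) has bounded fourth moments. Theorem 1 with $D$ large therefore gives
$$\Big\{E\int(\tilde\beta_{Nj}-\beta_{Nj}^{or})^2p_j\Big\}^{1/2}\le CN^{-2/5-\delta/10}.$$
The smallest eigenvalue of $\int\kappa\kappa^\top\omega_j$ is at least $c/h$. Hence $\mathrm{IMSE}(\beta^{or}_{Nj})\ge cN^{-4/5}$. The triangle inequality completes the proof. □

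### S.5 Proof of Theorem 4

Notation in this section is local. We connect $X_1$ to the response through a chain of unknown directions, and show that the data say almost nothing about the last direction. Verzelen and Gassiat (2018) and Kong and Valiant (2018) used unknown covariance to obtain related obstructions in linear regression. The use of posterior replicas and the removal of one observation are standard in the statistical physics of inference; see Zdeborová and Krzakala (2016).

**Step 1: construction.** If $d>N$, use only $N$ covariates and replace $A$ by $1$. The other covariates are then independent and uniform, with zero components. We may thus assume $N^{16/25}\le d\le N$. Put
$$k=\lceil2/\delta\rceil+1,\quad \tau=N^{-2/5+\delta/10},\quad m=\Big\lfloor\frac{(A/\tau)^{1/2}}{\log N}\Big\rfloor,\quad p=m\Big\lfloor\frac{d-1}k\Big\rfloor.$$
For large $N$, we have $\iota:=N/p\le N^{-9\delta/10}$.

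Form $k$ disjoint groups of $p/m$ covariates from $x_2,\dots,x_d$. Take a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Let $\Phi_i(x)\in\mathbb R^p$ list the functions $\sqrt m\,\psi(mx_j-a)$, for $j$ in group $i$ and $a=0,\dots,m-1$. Then $|\Phi_i(x)|^2\le Cp$.

The prior makes $v_1,\dots,v_k$ independent $N(0,I_p/p)$ vectors. Set $Z_i(v,x)=v_i\cdot\Phi_i(x)$. Call $v$ *typical* if all its entries, and all the numbers $|v_i|^2-1$, are at most $p^{-1/2}\log N$ in absolute value. This holds w.o.p.

Let $\Gamma$ be the $k\times k$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $b$, where $b>0$ is a small constant. For $a\in[0,1]$, define
$$\mathsf Q_a=N\big(b(a-\tfrac12)e_1,\Gamma\big),\qquad \ell(a,z)=e_k^\top\Gamma^{-1}\{z-b(a-\tfrac12)e_1\}.$$
Under $\mathsf Q_a$, the variable $\ell$ is centered and independent of $(z_1,\dots,z_{k-1})$. For $i\ge2$, $z_i$ is centered and independent of $(z_1,\dots,z_{i-2})$.

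Let $\mathsf G$ be the standard Gaussian law on $\mathbb R^k$, with orthonormal Hermite polynomials $H_\alpha$. Choose smooth compactly supported $g_\alpha$ with $\int g_\alpha H_{\alpha'}d\mathsf G=\mathbf 1(\alpha=\alpha')$ for $|\alpha|,|\alpha'|\le k$. They exist because the Gram matrix of these polynomials under a bump weight is invertible. Put
$$\pi_1(a,z)=\frac12\Big\{1+\sum_{1\le|\alpha|\le k}g_\alpha(z)\int H_\alpha\,d\mathsf Q_a\Big\},\qquad \pi_0=1-\pi_1.$$
The integrals are $O(b)$, so $1/4\le\pi_1\le3/4$ for small $b$. The measure $2\pi_1(a,\cdot)\mathsf G$ has the same moments as $\mathsf Q_a$ up to degree $k$.

Given $v$ and a sign, take the design density proportional to $\pi_1(x_1,Z(v,x))$, and let $\eta(x)=\pm\tau\ell(x_1,Z(v,x))$. The density lies in $[1/3,3]$, so (A1) holds. For typical $v$, we have $\|\beta_j\|_\infty\le C\tau$, $(E\eta)^2+\sum_j\int\beta_j^2\le C\tau^2$, and
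$$\|\beta_j''\|_\infty\le C\tau m^2d^{-1/2}\log N=o(A/\sqrt d).$$
Thus (A3) holds. The first component is $\beta_1(a)=\mp\tau b(\Gamma^{-1})_{k1}(a-\frac12)$, where $(\Gamma^{-1})_{k1}=(-b)^{k-1}/\det\Gamma\ne0$. The two signs give components at distance $c\tau$.

Consider the following richer experiment. For $t\le5N$, draw $X_t$ uniformly on the cube. Draw $S_t\in\{0,1\}$ with probabilities $\pi_s(X_{t1},Z(v,X_t))$, and observe a response $Y_t$ when $S_t=1$. With probability tending to one there are at least $N$ accepted pairs. Given $v$, they are independent draws from the model above. It therefore suffices to show that the laws $\mathsf P_\pm$ of this experiment, averaged over $v$, have total variation distance tending to zero.

**Step 2: an inner product bound.** Say that $F(a,z)$ has *level* $i$ if, for each $a$, it is $\mathsf G$-orthogonal to all polynomials of degree less than $k$ in $z_1,\dots,z_{i-1}$. By moment matching, $\ell\pi_1$ has level $k$, and $z_i\pi_s$ has level $i-1$ for $i\ge2$. By Gaussian integration by parts, $\partial_i\pi_s$ also has level $i-1$, where $\partial_i=\partial/\partial z_i$.

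Let $F$ be one of these functions, of level $i$, and write $F_v(x)=F(x_1,Z(v,x))$. Let $v,v'$ have any joint law whose marginals are the prior, and put $\rho_l=v_l\cdot v_l'$. We claim that
$$\Big|\int F_vF_{v'}\,dx\Big|\le C\sum_{l\ge i}|\rho_l|+C\sum_l|\rho_l|^k+\mathcal E,\qquad \|\mathcal E\|_{L^2}\le N^{-3/10}.\tag{18}$$

For typical $v,v'$ and uniform $x$, the vector $(Z(v,x),Z(v',x))$ is a sum of at most $d$ independent centered vectors, each bounded by $Cd^{-1/2}\log N$. The third derivatives of $F(a,z)F(a,z')$ grow at most linearly. Replacing the summands one at a time by Gaussian vectors with the same covariances costs $O(d^{-1/2}\log^3N)$. Normalizing the variances to one costs $O(p^{-1/2}\log N)$.

Let $F_\alpha(a)$ be the Hermite coefficients of $F(a,\cdot)$. By Mehler's formula, the resulting Gaussian expectation is
$$\sum_\alpha F_\alpha(a)^2\prod_l\{\rho_l/(|v_l||v_l'|)\}^{\alpha_l}.$$
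Each nonzero term has $|\alpha|\ge k$, or $\alpha_l>0$ for some $l\ge i$. For atypical pairs the integral in (18) is at most $C(1+|v|^2+|v'|^2)$, which contributes negligibly. Since $d^{-1/2}\le N^{-8/25}$, (18) follows.

**Step 3: posterior overlaps.** Fix the sign. A *partial data set* $\mathcal D$ contains $(X_t,S_t)$ for a fixed set of indices, and the responses, where observed, for a fixed subset of them. Draw $v'$ from the posterior given $\mathcal D$, conditionally independently of $v$. Then $(v',\mathcal D)$ and $(v,\mathcal D)$ have the same law. In particular, $Z_i(v',X_t)$ is sub-Gaussian with bounded constant when $X_t$ is in $\mathcal D$. Let $R_i\le C$ be the maximum of $\|\rho_i\|_{L^2}$ over partial data sets.

Let $s_{ti}$ be the derivative in $z_i$ of the log-likelihood of observation $t$. It equals $\partial_i\pi_{S_t}/\pi_{S_t}$, plus $\pm\tau(\Gamma^{-1})_{ki}\{Y_t-\mu(\eta(X_t))\}$ if the response is included. Integration by parts in the posterior of $v_i$ gives, for integers $q\ge1$,
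$$pE\rho_i^{2q}=(2q-1)E|v_i'|^2\rho_i^{2q-2}+\sum_tE\{\rho_i^{2q-1}s_{ti}Z_i(v',X_t)\}.\tag{19}$$
Hölder's inequality yields $\|\rho_i\|_{L^{2q}}\le C_q(p^{-1/2}+\iota)$. Hence, for posterior pairs, the second sum in (18) has $L^2$ norm $O(N^{-1})$.

Now take $q=1$ and $i\ge2$, and consider term $t$ in (19). The response part of $s_{ti}$ contributes at most $C\tau R_i$. In the remaining part, we replace $v'$ by a posterior draw $v''$ given $\mathcal D$ without $Y_t$.

To bound the cost, note that replacing $Y_t$ by an independent response with $\eta=0$ changes the law of $(v,\mathcal D)$ by at most $C\tau$ in total variation. By the triangle inequality, the expected total variation distance between the two posteriors is at most $2C\tau$. Couple $v'$ and $v''$ maximally given $\mathcal D$, independently of $v$. The Cauchy–Schwarz inequality and the sub-Gaussian tails then bound the cost by $CR_i(\tau\log N)^{1/2}$.

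Let $\langle\cdot\rangle$ denote posterior expectation with observation $t$ removed entirely. By Bayes' formula, the term that remains is
$$E\sum_{s=0}^1\int\frac{\langle v_i\,\partial_i\pi_s\rangle\cdot\langle v_iZ_i\pi_s\rangle}{\langle\pi_s\rangle}\,dx.$$
The denominator is at least $1/4$. For $F=\partial_i\pi_s$ or $F=z_i\pi_s$, we have
$$E\int|\langle v_iF_v\rangle|^2dx=E\Big(\rho_i\int F_vF_{v'}\,dx\Big),$$
where $(v,v')$ is now a posterior pair for the reduced data. Both functions have level $i-1$, so (18) applies. Summing over $t$ and maximizing over $\mathcal D$ gives
$$pR_i^2\le1+CNR_i\Big\{\max_{l\ge i-1}R_l+(\tau\log N)^{1/2}\Big\}.$$
Consequently, for $i\ge2$,
$$\max_{l\ge i}R_l\le p^{-1/2}+C\iota\Big\{\max_{l\ge i-1}R_l+(\tau\log N)^{1/2}\Big\}.$$
Iterating up to $i=k$, we obtain for large $N$
$$R_k\le C\{p^{-1/2}+\iota^{k-1}+\iota(\tau\log N)^{1/2}\}\le N^{-1/5-\delta/2}.\tag{20}$$

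**Step 4: comparison of the two signs.** Let $\mathsf P_0$ keep the law of all the $(X_t,S_t)$ and generate the responses with $\eta=0$. It does not depend on the sign. Let $\mathcal D_t$ consist of all these pairs and the responses before $t$.

We apply the chain rule for Kullback–Leibler divergence, and bound each conditional divergence by the $\chi^2$ divergence. Write $\eta_t,\eta_t'$ for the predictors at $X_t$ under two independent posterior draws given $\mathcal D_t$. On $\{S_t=1\}$, the $\chi^2$ divergence is $E(e^{\eta_t\eta_t'}-1\mid\mathcal D_t)$ in the Gaussian model. In the logistic model it is $E\{\tanh(\eta_t/2)\tanh(\eta_t'/2)\mid\mathcal D_t\}$.

The variables $\eta_t/\tau$ and $\eta_t'/\tau$ are sub-Gaussian. In both models, the contribution of observation $t$ is therefore at most
$$CE\big[S_t\{E(\eta_t\mid\mathcal D_t)\}^2\big]+C\tau^4=C\tau^2E\int\frac{\langle\ell\pi_1\rangle^2}{\langle\pi_1\rangle}\,dx+C\tau^4.$$
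Since $\ell\pi_1$ has level $k$, (18) and (20) give
$$\mathrm{KL}(\mathsf P_\pm\,\|\,\mathsf P_0)\le CN\tau^2\big(N^{-1/5-\delta/2}+N^{-3/10}+\tau^2\big).$$
This tends to zero because $N\tau^2=N^{1/5+\delta/5}$. By Pinsker's inequality, the total variation distance between $\mathsf P_+$ and $\mathsf P_-$ tends to zero.

For large $N$, an estimate within $N^{-2/5+\delta/12}=o(\tau)$ of $\beta_1$ identifies the sign. Every test of the sign has average error at least $1/2-o(1)$, and $v$ is typical w.o.p. This proves Theorem 4. □
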